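# Speeding up Two Dimensional Dynamic Programming with Weights of Four Indices

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Eppstein, Galil and Giancarlo solved a two dimensional recurrence for RNA structure in time $O(n^2\log^2 n)$, when the weight of a transition is convex or concave and depends only on the diagonals of its endpoints. We remove the restriction to diagonals. Cut the plane into sectors by a fixed finite set of rational lines through the origin. The weight may be any function of all four indices, computable in constant time, that satisfies the quadrangle inequality whenever its two endpoints move in directions from the same sector; the inverse inequality serves equally well. We solve this recurrence deterministically in time $O(n^2\log^4 n)$, where earlier methods take at least cubic time. For the original recurrence with convex weights, when all finite values are integers that fit in a machine word, we also reduce the best published bound from $O(n^2\alpha(n))$ to the optimal $O(n^2)$.

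## Introduction

The following recurrence arises in the prediction of RNA secondary structure:

$$E[i,j]=\min_{\substack{1\le i'<i\\ 1\le j'<j}} D[i',j']+w(i'+j',\,i+j) \tag{1}$$

The indices run up to $n$, and the first row and column of $E$ are given. The value $D[i,j]$, which may be $+\infty$, is obtained from $E[i,j]$ in constant time. As in [5], we call $w$ *convex* if for all $x\le x'\le y\le y'$

$$w(x,y)+w(x',y')\ge w(x,y')+w(x',y), \tag{2}$$

and *concave* if the opposite inequality, the *quadrangle inequality*, holds. Thus $g(y-x)$ is convex in this sense when $g$ has nonincreasing differences, as the logarithm does.

Waterman and Smith [15] solved recurrence 1 in time $O(n^3)$. For convex or concave $w$, Eppstein, Galil and Giancarlo [5] obtained $O(n^2\log^2 n)$, and Aggarwal and Park [2] obtained $O(n^2\log n)$. The best published bounds we know are those of Larmore and Schieber [10]. They are $O(n^2)$ in the concave case and, using an algorithm of Klawe and Kleitman [9], $O(n^2\alpha(n))$ in the convex case, where $\alpha$ is the inverse Ackermann function. Chan [4] removed the factor $\alpha(n)$, in expectation, from the off-line form of the underlying one dimensional problem.

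These algorithms for recurrence 1 all use the fact that two candidates on one diagonal compare in the same way at every point that both can reach. We show that nearly quadratic time is possible without this fact. Write $p<q$ if both coordinates of $p$ are smaller than those of $q$, and consider, on the $n\times n$ grid, the recurrence

$$E[q]=\min_{p<q} D[p]+W(p,q). \tag{3}$$

Here $W$ is a real function of four indices that can be evaluated in constant time. Let

$$\Gamma(p,p';q,q')=W(p,q)+W(p',q')-W(p,q')-W(p',q). \tag{4}$$

Fix nonzero integer linear forms $\lambda_1,\dots,\lambda_k$, independent of $n$. Call two vectors $x,y$ *concordant* if $\lambda_r(x)\lambda_r(y)\ge0$ for every $r$. We say that $W$ is *convex* for these forms if $\Gamma(p,p';q,q')\ge0$ whenever $p'-p$ and $q'-q$ are concordant and $p,p'<q,q'$. It is *concave* if $\Gamma\le0$ in all such cases.

The weights of [5] satisfy this condition for the single form $i+j$, and each added form weakens the condition. Any sum $\sum_r w_r(\lambda_r(p),\lambda_r(q))$ is convex if each $w_r$ satisfies inequality 2 for all $x\le x'$ and $y\le y'$. But $W$ need not be such a sum, nor need it be invariant under translation. For instance, with the forms $i$, $j$, $i+j$ and $i-j$, the function $4\,p\cdot q$ remains convex when each of its $\Theta(n^4)$ values is changed independently by at most 1.

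Our main result, theorem 1, is that recurrence 3 can be solved in time $O(n^2\log^4 n)$ whenever $W$ is convex or concave for a fixed set of forms. One dimensional algorithms, applied to each pair of rows, give $O(n^3\alpha(n))$, and we know of no earlier subcubic bound for this class. Our constant factor depends on the forms and is very large.

On recurrence 1 itself the general algorithm is slower than the known ones. For that recurrence theorem 2 gives time $O(n^2)$ in the convex case, provided that the finite values are integers that fit in a machine word. We do not improve on [10] for recurrence 1 with arbitrary real values.

Requiring $\Gamma\ge0$ only for two moves along rows, or two moves along columns, would leave a problem as hard as the $(\min,+)$ matrix product. For $p=(i',j')$ and $q=(i,j)$, the weight $M(i,j')+M'(i',j)$ has $\Gamma=0$ for all such moves. If $D$ is zero at the points $(l,l)$ with $l\le n/2$ and infinite elsewhere, then $E$ contains the product of two arbitrary matrices.

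In the RNA application, the energy of an internal loop depends on its asymmetry as well as its size. Lyngsø, Zuker and Pedersen [11] handle both in time $O(n^3)$. Ogurtsov et al. [13] reach $O(n^2\log^2 n)$ for the customary asymmetry penalty, which is constant beyond a fixed threshold. A corollary of theorem 1 allows any size and asymmetry penalties with nonincreasing differences.

Our algorithm groups the pairs $(p,q)$ by their difference $q-p$, in the spirit of Minty's parametrization of monotone relations [12]. Within a group it holds duels, as in Vishkin's string matching algorithm [14]. Bringmann and Cassis [3] used recursive pruning of boxes of pairs for one dimensional near-convex convolution. What we add is a way to adapt the shapes of the boxes to $W$ so that duels between whole boxes can be decided.

We will use the algorithm of Aggarwal et al. [1], which we call *matrix searching*. If an $m\times m'$ matrix satisfies inequality 2 for all pairs of rows and columns, or the opposite inequality for all pairs, it finds every column minimum in time $O(m+m')$.

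## Convexity Along a Line

In this section and the next, $W$ is defined on the product $A^+\times B^+$ of two rectangles of lattice points, and $\Gamma(p,p';q,q')\ge0$ whenever $p'-p$ and $q'-q$ are concordant. We check in the next section that all the points we construct lie in these rectangles.

We may assume that $\lambda_1=i$, $\lambda_2=j$, $\lambda_3=i+j$, and that no two forms are proportional. The lines $\lambda_r=0$ cut the plane into closed *sectors*, and any two vectors in one sector are concordant.

To break ties we add $\epsilon\,p\cdot q$ to $W$, where $\epsilon$ is infinitesimal; that is, we compute with pairs of numbers in lexicographic order. Concordant vectors have a nonnegative inner product, so $W$ remains convex. When that product is positive we now have $\Gamma>0$.

The function $\Gamma$ is additive. If we join $p$ to $p'$ by one sequence of steps and $q$ to $q'$ by another, then $\Gamma(p,p';q,q')$ is the sum of $\Gamma$ over all pairs of steps, one from each sequence.

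Let $v_r$ be a shortest nonzero integer vector with $\lambda_r(v_r)=0$. For a positive integer $L$, define the *mass*

$$\mu_r(a,b;L)=\Gamma(a-Lv_r,\ a+Lv_r;\ b-Lv_r,\ b+Lv_r). \tag{5}$$

It is positive and does not depend on the sign of $v_r$. By additivity it increases with $L$. The next three lemmas show that masses, each of which takes four evaluations of $W$, control $\Gamma$ throughout a neighborhood.

These lemmas have hypotheses of the form "within distance $O(L)$". For any value of the hidden constant, they hold once the integer $K$ is large enough. We apply them in finitely many places, with hidden constants that depend on the forms but not on $K$, and we fix one $K$ that is large enough for all of them. Constants in time bounds and in counts may depend on $K$.

**Lemma 1.** Let $p,p'$ be within $O(L)$ of $a$, and $q,q'$ within $O(L)$ of $b$. If $p'-p$ or $q'-q$ is a multiple of $v_r$, then $|\Gamma(p,p';q,q')|\le\mu_r(a,b;KL)$.

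Proof: By symmetry let $q'-q$ be a nonnegative multiple of $v_r$. Put $a^\pm=a\pm KLv_r$ and $b^\pm=b\pm KLv_r$. For large $K$, every vector $KLv_r+O(L)$ is concordant with $v_r$. So the values of $W(x,q')-W(x,q)$ at $x=p$ and $x=p'$ both lie between its values at $a^-$ and $a^+$. This gives
$$|\Gamma(p,p';q,q')|\le\Gamma(a^-,a^+;q,q').$$
Since $a^+-a^-$ is a positive multiple of $v_r$, the same argument applies to $W(a^+,y)-W(a^-,y)$ as a function of $y$. It bounds the right side by $\Gamma(a^-,a^+;b^-,b^+)$. •

**Lemma 2.** Let $p,p'$ be within $O(L)$ of $a$, and $q,q'$ within $O(L)$ of $b$. For any $r\ne s$,
$$\Gamma(p,p';q,q')\ge-\mu_r(a,b;KL)-\mu_s(a,b;KL).$$

Proof: The lattice generated by $v_r$ and $v_s$ has finitely many cosets in $\mathbb Z^2$, and every sector meets every coset. So we can write $p'-p=cv_r+c'v_s+z$, where $c,c'$ are integers of size $O(L)$, and $z$ has length $O(1)$ and shares a sector with $q'-q$. Join $p$ to $p'$ by these three steps. Lemma 1 bounds the contributions of the first two, and that of the third is nonnegative. •

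**Lemma 3.** Let $r\ne u$ and $\lambda=\pm\lambda_u$. Let $p,a',p'$ be within $O(L)$ of $a$, and $q,b',q'$ within $O(L)$ of $b$. Suppose that each of $\lambda(a'-p)$, $\lambda(p'-a')$, $\lambda(b'-q)$ and $\lambda(q'-b')$ is at least $M|\lambda(v_r)|+K$, for a positive integer $M$. Then
$$\Gamma(p,p';q,q')\ge\mu_r(a',b';M)-4\mu_u(a,b;KL).$$

Proof: Choose $v=\pm v_r$ with $\lambda(v)>0$, and a sector $S$ having $v$ on its boundary. The hypotheses imply $M=O(L)$.

The line $\lambda=d$ meets $S$ in an interval of length $\Omega(d)$ that begins on the ray through $v$. If $d\ge K$ and the line contains a lattice point, it therefore contains a lattice point of $S$ within $O(1)$ of that ray. So we can move $p,p',q,q'$ by multiples of $v_u$ to points $\bar p,\bar p',\bar q,\bar q'$ for which the vectors
$$(a'-Mv)-\bar p,\qquad \bar p'-(a'+Mv),\qquad (b'-Mv)-\bar q,\qquad \bar q'-(b'+Mv)$$
all lie in $S$, within $O(1)$ of the ray. The new points are still within $O(L)$ of $a$ or $b$.

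Join $\bar p$ to $\bar p'$ through $a'-Mv$ and $a'+Mv$, and join $\bar q$ to $\bar q'$ likewise. All six steps are in $S$. Thus the nine terms of $\Gamma(\bar p,\bar p';\bar q,\bar q')$ are nonnegative, and the middle one is $\mu_r(a',b';M)$. By lemma 1, each of the four moves changed $\Gamma$ by at most $\mu_u(a,b;KL)$. •

## Contention Between Two Rectangles

Let $A$ and $B$ be rectangles with $n_1$ rows and $n_2$ columns, where $2\le n_1\le n_2$ are powers of two. Let $A^+$ and $B^+$ extend them by $K^8n_1$ rows and $K^8n_2$ columns on each side. Suppose that $D$ is known on $A$.

We call the points of $A$ with finite $D$ *candidates*, and the points of $B$ *targets*. Put $V(p,q)=D[p]+W(p,q)$. Replacing $W$ by $V$ in equation 4 does not change $\Gamma$. A pair $(p,q)$ *wins* if $p$ minimizes $V(p,q)$ among all candidates. We want a winning pair for every target.

We search among *boxes* of pairs. For each form $r$ a box has two intervals $I_r,J_r$ of the same length $h_r$, its *side* for that form. Its pairs are $P\times Q$, where $P$ consists of the candidates with $\lambda_r(p)\in I_r$ for all $r$, and $Q$ of the targets with $\lambda_r(q)\in J_r$ for all $r$. We keep only nonempty boxes.

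The initial box contains all pairs. It has $h_1=n_1$, and its other sides equal a power of two $N>n_2$ with $N=O(n_2)$. Put $\rho_1=N$, and $\rho_r=n_1$ for $r\ne1$. Up to a constant factor, $\rho_r$ is the extent of $A$ in the direction $v_r$.

Write $h$ and $H$ for the smallest and largest sides of a box, and call a form *narrow* if its side is $h$. In all our boxes, either $h=H$, or one form is narrow and the others have side $H$. In the second case the box is *thin*. The sets $P$ and $Q$ have diameter $O(H)$.

To *split* a box with $h>1$, take any pair $(a_0,b_0)$ in it. Call a narrow form $u$ *flat* if

$$\mu_r(a_0,b_0;K^2h)\ge 9\,\mu_u(a_0,b_0;K^4H)\quad\text{for every } r\ne u. \tag{6}$$

If there is a flat form, halve the two intervals of one such form. Otherwise halve the intervals of all forms of side $H$. The choices of halves partition the box into at most $4^k$ *children*, whose sides are again as described above.

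The purpose of this rule is to keep enough mass in every direction, in the following sense.

**Lemma 4.** For every box obtained by repeated splitting, and every pair $(a,b)$ in it:

(a) If $H<\rho_r$, then $\mu_s(a,b;Kh_r)\le13\,\mu_r(a,b;K^6H)$ for some $s\ne r$.

(b) If the box is thin with narrow form $u$, and $h<n_1$, then $5\,\mu_u(a,b;KH)\le\mu_r(a,b;K^6h)$ for all $r\ne u$.

Proof: Both claims are vacuous for the initial box. Assume them for a box with sides $h,H$, and let $(a,b)$ be a pair in one of its children. For a narrow form $u$ of the parent put $\ell=\mu_u(a_0,b_0;K^4H)$. Lemma 1 gives

$$\mu_u(a,b;KH)\le\ell\le\mu_u(a,b;K^5H). \tag{7}$$

Both $|\lambda_u(a-a_0)|$ and $|\lambda_u(b-b_0)|$ are less than $h$. So lemma 3 applies with $L=K^3H$, once with $M=Kh$ and once with $M=K^2h$. It gives, for each $r\ne u$,

$$\mu_r(a,b;Kh)-4\ell\ \le\ \mu_r(a_0,b_0;K^2h)\ \le\ \mu_r(a,b;K^3h)+4\ell. \tag{8}$$

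Suppose that we halved a flat form $u$. The child has smallest side $h/2$ and largest side $H$, so it inherits (a). Inequalities 6, 8 and 7 give
$$\mu_r(a,b;K^3h)\ge5\ell\ge5\mu_u(a,b;KH).$$
Since $K^3h\le K^6h/2$, this proves (b).

Now suppose that no form was flat, so that the child has largest side $H/2$. If the child is thin, it has the same narrow form and smallest side as its parent, and inherits (b). It remains to prove (a) for each $r$ with $H/2<\rho_r$.

If $r$ was narrow in the parent, take $u=r$. Some $s\ne r$ violates inequality 6, and then 8 and 7 give
$$\mu_s(a,b;Kh)\le13\ell\le13\mu_r(a,b;K^5H).$$
This suffices, because $K^5H\le K^6H/2$.

If $r$ was not narrow, the parent was thin, with narrow form $u\ne r$. Moreover $h<n_1$: for $r=1$ we have $h<H=h_1\le n_1$, and for $r\ne1$ we have $h\le H/2<\rho_r=n_1$. So (b) holds for the parent. Since $h\le H/2$, it gives (a) for the child with $s=u$. •

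For each form $r$, divide its two initial intervals into consecutively numbered pieces of length $h_r$. Let $\sigma_r$ and $\tau_r$ be the numbers of $I_r$ and $J_r$. The *shape* of a box is its list of sides. Two boxes are in the same *class* if they have the same shape and the same differences $\tau_r-\sigma_r$.

A *chain* is a sequence of 35 distinct boxes $P_l\times Q_l$ of one class, $0\le l\le34$, along which each $\sigma_r$ either is constant, or increases by at least $K^8$ at every step, or decreases by at least $K^8$ at every step. Each $\tau_r$ then changes exactly as $\sigma_r$ does.

**Lemma 5.** In a chain, let $p\in P_0$, $p'\in P_{34}$, $q\in Q_0$, $t\in Q_{17}$ and $q'\in Q_{34}$. Then $\Gamma(p,p';q,t)>0$ and $\Gamma(p,p';t,q')>0$.

Proof: Reversing the chain exchanges the two claims, so we prove the first. There are three cases.

*Case 1: no $\sigma_r$ is constant.* Each form is nonzero on $p'-p$ and on $t-q$, and has the same sign on both. These vectors are concordant and have a positive inner product, so $\Gamma>0$.

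*Case 2: $\sigma_r$ is constant for every form of side $H$.* The boxes are distinct, so they are thin, and $\sigma_u$ varies for the narrow form $u$. At least two forms have side $H$. Hence all candidates in the chain are within $O(H)$ of each other, and so are all targets. We also have $h<n_1$: if $u=1$ this is because $\sigma_1$ varies, and otherwise $h<H=h_1\le n_1$.

Take $(a,b)\in P_1\times Q_1$ and any $r\ne u$. For one choice of $\lambda=\pm\lambda_u$, each of $\lambda(a-p)$, $\lambda(p'-a)$, $\lambda(b-q)$ and $\lambda(t-b)$ is at least $(K^8-1)h$. Lemma 3 with $L=H$, followed by lemma 4(b), gives
$$\Gamma(p,p';q,t)\ge\mu_r(a,b;K^6h)-4\mu_u(a,b;KH)>0.$$

*Case 3: some $\sigma_r$ is constant, and some form of side $H$ has varying $\sigma$.* Consider the difference from a candidate in one box to a candidate in a later box. On it, $\lambda_r$ has absolute value less than $h_r$, while the varying form has a fixed sign and absolute value at least $(K^8-1)H$. So for one choice of $v=\pm v_r$, every such difference has the form

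$$\gamma v+O(h_r),\qquad \gamma=\Omega(K^8H). \tag{9}$$

The same holds for targets. Since such a difference fits in $A$, we have $H<\rho_r$, and lemma 4(a) applies.

For $1\le l\le16$ choose $(a_l,b_l)\in P_l\times Q_l$, and put $g_l=\mu_r(a_l,b_l;K^6H)$. Let $g_m$ be the least of these masses. We will join $p$ to $p'$, and $q$ to $t$, by paths that follow $v$ except near box $m$.

By equation 9 we can choose $p_1\in p+\mathbb Zv$ and $p_2\in p'+\mathbb Zv$, both within $O(h_r)$ of $a_m$. Moving $p_2$ forward by a further $O(h_r)$, we make $p_2-p_1$ concordant with $v$. Choose $q_1\in q+\mathbb Zv$ and $q_2\in t+\mathbb Zv$ near $b_m$ in the same way. The first and last steps of the paths $p,p_1,p_2,p'$ and $q,q_1,q_2,t$ are positive multiples of $v$. Hence only the middle one of the nine terms of $\Gamma(p,p';q,t)$ can be negative. With $s$ from lemma 4(a), lemma 2 bounds that term:

$$\Gamma(p_1,p_2;q_1,q_2)\ge-\mu_r(a_m,b_m;Kh_r)-\mu_s(a_m,b_m;Kh_r)\ge-14g_m. \tag{10}$$

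For $l<m$, the segment from $p$ to $p_1$ has a lattice point $\bar a_l$ within $O(H)$ of $a_l$. Likewise the segment from $q$ to $q_1$ has a lattice point $\bar b_l$ within $O(H)$ of $b_l$. Lemma 1 gives $g_l\le\mu_r(\bar a_l,\bar b_l;K^7H)$. By equation 9, the segments with ends $\bar a_l\pm K^7Hv$ are disjoint parts of the segment from $p$ to $p_1$, and the same is true on the target side. Additivity now gives
$$\Gamma(p,p_1;q,q_1)\ge\sum_{l<m}g_l.$$
In the same way $\Gamma(p_2,p';q_2,t)\ge\sum_{l>m}g_l$. Adding these to inequality 10, we find $\Gamma(p,p';q,t)\ge15g_m-14g_m>0$. •

**Lemma 6.** There is a constant $R$ with the following property. Given $R$ distinct boxes of one class, each with at most $c$ candidates, we can find in time $O(c)$ one that contains no winning pair.

Proof: Every sufficiently long sequence of integers has a long subsequence that is constant or strictly monotone [6]. Apply this to $\sigma_1,\dots,\sigma_k$ in turn, and then keep every $K^8$th box. For large enough $R$ this finds a chain, in constant time.

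Take any $t\in Q_{17}$, and find the best candidate for $t$ in $P_0\cup P_{34}$. Reversing the chain if necessary, let it be $p\in P_0$. For all $p'\in P_{34}$ and $q'\in Q_{34}$, lemma 5 gives
$$V(p',q')-V(p,q')>V(p',t)-V(p,t)\ge0.$$
So no pair of $P_{34}\times Q_{34}$ wins. •

We now check that no point used above leaves $A^+$ or $B^+$. Steps whose length is proportional to $H$ were taken along $v_r$ only when $r$ is narrow or $H<\rho_r$, and in both situations $H\le\rho_r$. The other displacements have length $O(K^6h)$; or $O(Kh_r)$ with $H<\rho_r$; or, in case 2, of the order of the variation of $\lambda_u$ along the chain. Always $h\le n_1$, and $H<\rho_r$ implies $h_r\le n_1$. The variation in case 2 is less than $n_1$ if $u=1$, and otherwise is $O(H)$ with $H\le n_1$. Since $v_1$ runs along a row, every point used is within $O(K^7n_1)$ rows and $O(K^7n_2)$ columns of $A$ or $B$, as required.

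The algorithm starts from the initial box and takes the shapes in decreasing order of $hH$. For each shape it does the following:

(1) Group the boxes of this shape by class, using radix sort.

(2) While some class has at least $R$ boxes, discard one of them by lemma 6.

(3) If $h>1$, split each remaining box. If $h=1$, then in each box $P$ and $Q$ lie on parallel lines; use matrix searching to find the best candidate in $P$ for each target in $Q$.

Each target keeps the best candidate reported for it. We store $P$ and $Q$ in lexicographic order, so that for $h=1$ they are ordered along their lines and the matrix satisfies inequality 2.

**Lemma 7.** The algorithm finds a winning pair for every target in time $O(n_1n_2\log^2 n_2)$.

Proof: No winning pair is discarded, so each reaches a box with $h=1$. This proves correctness.

The parents of the boxes in a class belong to $O(1)$ classes. Fewer than $R$ boxes are split in each of those, so every class receives $O(1)$ boxes.

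Let $c$ be the number of distinct differences $q-p$ among the pairs in the boxes of a class. Each of these boxes has $|P|\le c$ and $|Q|\le c$, as we see by fixing one target or one candidate. Steps 2 and 3 therefore take time $O(c)$ for the class.

Given the shape, a difference $q-p$ leaves at most two possibilities for each $\tau_r-\sigma_r$. There are fewer than $4n_1n_2$ differences, so the values $c$ for one shape sum to $O(n_1n_2)$. This also bounds the number of boxes of that shape. The sorting keys have size $O(n_2)$, so step 1 takes time $O(n_1n_2)$ as well. A shape is determined by $h$, $H$ and a narrow form, so there are $O(\log^2 n_2)$ shapes. •

## Convex and Concave Weights of Four Indices

We return to recurrence 3, in which $W$ is defined only for $p<q$ and the values of $D$ appear gradually. Both difficulties are handled by a Whitney decomposition of the triangle $T=\{(x,y):1\le x<y\le n\}$.

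Call a dyadic square $I\times J$ of side $d$ *safe* if it is a single point of $T$, or if it still lies in $T$ after being extended by $K^8d$ on every side. The maximal safe squares partition $T$. A maximal one of side $d$ has an unsafe parent, so it lies within $O(d)$ of the boundary of $T$. Hence there are $O(n/d)$ of side $d$.

Two maximal safe squares $I\times J$ and $I'\times J'$ define a *block*, with $A=I\times I'$ and $B=J\times J'$. The sets $A\times B$ partition the pairs $p<q$.

For each point $q$ we list the blocks with $q\in B$. When $E[q]$ is requested, we solve those blocks on its list that have not yet been solved, and return the least value found for $q$. Every point of $A$ in such a block precedes $q$. So requests may come in any order, provided that $D[p]$ is known for all $p<q$ when $q$ is requested.

**Theorem 1.** If $W$ can be evaluated in constant time, and is convex or concave for a fixed finite set of integer linear forms, then recurrence 3 can be solved deterministically in time $O(n^2\log^4 n)$. The values of $D$ and $W$ are only added, subtracted and compared.

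Proof: Consider a block whose rectangles have $n_1$ rows and $n_2$ columns. Exchanging the coordinates if necessary, let $n_1\le n_2$. If $n_1=1$, matrix searching solves the block in time $O(n_2)$.

Otherwise safety implies that $A^+$ and $B^+$ lie in the grid, and that $p<q$ throughout $A^+\times B^+$. For convex $W$ we apply lemma 7. For concave $W$ we apply it to the rectangles $-A$ and $B$ and the function $W(-p,q)$. This function is convex, since its value of $\Gamma$ at $(p,p';q,q')$ equals $-\Gamma(-p',-p;q,q')$.

There are $O(n^2/(n_1n_2))$ blocks of given dimensions, and together they take time $O(n^2\log^2 n)$. There are $O(\log^2 n)$ choices of dimensions. The lists of blocks have total length $O(n^2\log^2 n)$. •

For an internal loop with sides $(x,y)=q-p$, we obtain the following.

**Corollary.** Let $W(p,q)=g(x+y)+f(|x-y|)$, where the sequences $g$ and $f$ have nonincreasing differences. Then recurrence 3 can be solved in time $O(n^2\log^4 n)$.

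Proof: Extend $g$ and $f$ linearly beyond their ranges. Map $(i,j)$ to $(i,\,j-i+n)$ in a $2n\times2n$ grid, with $D=+\infty$ at the unused points. The pairs with $y>x\ge1$ become exactly the pairs whose new differences $x'=x$ and $y'=y-x$ are positive. Their weight is $g(2x'+y')+f(y')$, which is convex for the forms $2i+j$ and $j$. So theorem 1 applies to them, and symmetrically to the pairs with $x>y\ge1$.

The pairs with $x=y$ form $O(n)$ one dimensional convex problems, each solvable on-line in time $O(n\log n)$ [8]. We run all these computations together, requesting the points in the row order of the original grid. •

## Integer Weights on Diagonals

We now treat recurrence 1 with convex $w$. We use the word RAM, with words of at least $\log_2 n$ bits, and assume that the values of $w$ and the finite values of $D$ are integers that fit in a word.

Larmore and Schieber [10] reduce the recurrence to $O(n)$ one dimensional problems. These problems share their weights, so we can afford to preprocess the weights. For a *delay* $c\ge1$, the one dimensional problem is

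$$F[y]=\min_{2\le x\le y}X[x]+w(x,y+c),\qquad 2\le y\le 2n-c. \tag{11}$$

It is on-line: $F[y]$ must be returned before $X[y+1]$ is supplied. Candidates with $X[x]=+\infty$ are ignored.

We need two known results. The stack algorithm of Galil and Giancarlo [8] solves such a problem in linear time, provided that for two candidates $x<x'$ we can find in constant time the first $y\ge x'$ at which $x$ is at least as good as $x'$. The fusion trees of Fredman and Willard [7] store $O(\log n)$ words, after $(\log n)^{O(1)}$ preprocessing time, so that the rank of any word among them can be found in constant time.

**Lemma 8.** For fixed $w$ and $c$, after $n(\log n)^{O(1)}$ preprocessing time, each instance of recurrence 11 can be solved on-line in time $O(n)$.

Proof: Cut the indices into *groups* of $\lceil\log_2 n\rceil$ consecutive values. We first handle pairs $x,y$ in one group. For $x<x'\le y$, candidate $x$ is at least as good as $x'$ exactly when
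$$X[x]-X[x']\le w(x',y+c)-w(x,y+c).$$
The right side is nondecreasing in $y$ and does not depend on $X$. For every pair $x<x'$ in a group we store its values, for $y\ge x'$ in that group, in a fusion tree. With each value we record the first $y$ at which it occurs. The stack algorithm then takes linear time in each group.

For pairs in different groups we use the following operation. Suppose we have a sorted list of $m$ candidates, and $m'$ disjoint intervals of indices $y$ that all follow the candidates. The least best candidate is a nonincreasing function of $y$. We find it at the ends of each interval by matrix searching, and give each interval the sublist between its two answers. This *distributes* the list in time $O(m+m')$. The sublists have total length at most $m+m'$, and each contains a best candidate for every $y$ in its interval.

Build a balanced binary tree on the groups. When a group is complete, the later groups are covered by the $O(\log n)$ right siblings of the nodes on its path to the root. We distribute its candidates among these siblings. Over all groups, the time and the total length of the resulting lists are $O(n)$.

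When we reach the first index of a right child, its list is complete, and we distribute that list among the groups below it. There are $O(n/\log n)$ groups, each with $O(\log n)$ ancestors, so the total time and length are again $O(n)$.

Each group has thus received all its sublists by the time its first value is needed. They arrive in increasing order of candidates. One matrix search on their concatenation gives the best candidate from earlier groups for each of its indices. These searches also take total time $O(n)$. •

For completeness we give a version of the reduction of [10]. For each power of two $d\le n$, cut the rows into consecutive *strips* of height $d$. For each strip $S$ and each $e\in\{1,2,3,4\}$, form an instance of recurrence 11 with delay $c=(e+1)d$ and
$$X[x]=\min\{D[i',j'] : i'\in S,\ i'+j'=x\}.$$
We offer its answer $F[y]$ to every point $(i,j)$ with $i+j=y+c$ in the $e$th strip after $S$. We do the same with columns in place of rows.

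**Theorem 2.** On a word RAM, if $w$ is convex and the values of $w$ and the finite values of $D$ are integers that fit in a word, then recurrence 1 can be solved deterministically in time $O(n^2)$.

Proof: We claim that $E[i,j]$ is the least value offered to $(i,j)$. Suppose that $(i',j')$ contributes to an offer from a strip of rows. Then $1\le i-i'\le c-1$ and $(i-i')+(j-j')\ge c$. So $j'<j$, and $(i',j')$ is a legitimate candidate.

Conversely, take a legitimate candidate, and by symmetry let $z=i-i'\le j-j'$. Choose the power of two $d$ with $2d-1\le z\le4d-2$. Let row $i$ lie $e$ strips after row $i'$. Since $z\ge d$ and $(e-1)d+1\le z$, we have $1\le e\le4$ and
$$c=(e+1)d\le z+2d-1\le2z\le(i+j)-(i'+j').$$
So the candidate contributes to an offer, and the claim follows.

We process the diagonals in increasing order, advancing every instance by one step per diagonal. The strips form a binary forest with $O(n)$ nodes. For one diagonal, a pass down the forest gives each point its least offer, and a pass up gives the new values of $X$. Both passes take time $O(n)$.

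There are $O(n)$ instances and $O(\log n)$ distinct delays. By lemma 8 the instances take total time $O(n^2)$, and the preprocessing takes time $n(\log n)^{O(1)}$. The resulting bound is optimal, since $E$ has $n^2$ entries. •

## References

[1] Alok Aggarwal, Maria M. Klawe, Shlomo Moran, Peter Shor, and Robert Wilber, Geometric Applications of a Matrix-Searching Algorithm, Algorithmica 2 (1987), pp. 195–208.

[2] Alok Aggarwal and James Park, Notes on Searching in Multidimensional Monotone Arrays, Proc. 29th Symp. Found. Comput. Sci., 1988, pp. 497–512.

[3] Karl Bringmann and Alejandro Cassis, Faster 0-1-Knapsack via Near-Convex Min-Plus-Convolution, Proc. 31st European Symp. Algorithms, 2023.

[4] Timothy M. Chan, (Near-)Linear-Time Randomized Algorithms for Row Minima in Monge Partial Matrices and Related Problems, Proc. 32nd Symp. Discrete Algorithms, 2021.

[5] David Eppstein, Zvi Galil, and Raffaele Giancarlo, Speeding up Dynamic Programming with Application to the Computation of RNA Structure, Tech. Rep. CUCS-327-88, Columbia University, 1988.

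[6] Paul Erdős and George Szekeres, A Combinatorial Problem in Geometry, Compositio Math. 2 (1935), pp. 463–470.

[7] Michael L. Fredman and Dan E. Willard, Surpassing the Information Theoretic Bound with Fusion Trees, J. Comput. Syst. Sci. 47 (1993), pp. 424–436.

[8] Zvi Galil and Raffaele Giancarlo, Speeding Up Dynamic Programming with Applications to Molecular Biology, Theor. Comput. Sci. 64 (1989), pp. 107–118.

[9] Maria M. Klawe and Daniel J. Kleitman, An Almost Linear Time Algorithm for Generalized Matrix Searching, SIAM J. Discrete Math. 3 (1990), pp. 81–97.

[10] Lawrence L. Larmore and Baruch Schieber, On-Line Dynamic Programming with Applications to the Prediction of RNA Secondary Structure, J. Algorithms 12 (1991), pp. 490–515.

[11] Rune B. Lyngsø, Michael Zuker, and Christian N. S. Pedersen, Fast Evaluation of Internal Loops in RNA Secondary Structure Prediction, Bioinformatics 15 (1999), pp. 440–445.

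[12] George J. Minty, Monotone (Nonlinear) Operators in Hilbert Space, Duke Math. J. 29 (1962), pp. 341–346.

[13] Aleksey Y. Ogurtsov, Svetlana A. Shabalina, Alexey S. Kondrashov, and Mikhail A. Roytberg, Analysis of Internal Loops within the RNA Secondary Structure in Almost Quadratic Time, Bioinformatics 22 (2006), pp. 1317–1324.

[14] Uzi Vishkin, Optimal Parallel Pattern Matching in Strings, Information and Control 67 (1985), pp. 91–113.

[15] Michael S. Waterman and Temple F. Smith, Rapid Dynamic Programming Algorithms for RNA Secondary Structure, Advances in Applied Mathematics 7 (1986), pp. 455–464.
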